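# PAC RL for Episodic POMDPs without Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Known polynomial sample complexity bounds for reinforcement learning in POMDPs with general dynamics rest on observability: the near future must reveal the hidden state. We show that the dual property, a form of controllability, is also enough. Suppose a known way of starting an episode spreads the agent's beliefs over the directions that a good policy uses. Then a nearly as good policy can be learned from polynomially many episodes, with no condition on what future observations reveal. If each episode can be rewound once, it suffices to cover the hidden states. We then study POMDPs in which each hidden direction is either observable or controllable. Their sample complexity is quasi-polynomial, and matching upper and lower bounds show that the exponent is logarithmic in the horizon.

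## 1 INTRODUCTION

An agent in a partially observable Markov decision process (POMDP) must learn the effect of its actions on a state that it never sees. In the worst case this takes a number of episodes exponential in the horizon $H$. A central question is which POMDPs allow probably approximately correct (PAC) learning, meaning near-optimal behavior on all but polynomially many episodes.

Guo, Doroudi and Brunskill (2016) gave the first such guarantee under two structural assumptions. One concerns the past: a few random actions reach every hidden state. The other concerns the future: the model matrices have full rank, so that coming observations reveal the state. They asked how far these assumptions can be weakened. Later work removed the first and refined the second into a general theory of observable POMDPs.

This paper removes the second. A *roll-in* is a known way of starting an episode, such as playing random actions. We prove three results.

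1. **Covering beliefs is enough** (Theorem 1). The learner can compete with every history-dependent policy whose beliefs are covered, in second moment, by those of the roll-in. The bound is polynomial in all parameters and holds in the ordinary episodic protocol.
2. **With one rewind, covering states is enough** (Theorem 2). If the learner can run two continuations from the same unseen state, the state coverage familiar from MDPs suffices for every POMDP. In particular, the reachability assumption of Guo et al. then suffices by itself.
3. **Observability and controllability can be mixed, at a quasi-polynomial price** (Theorems 3 and 4). We give a condition modeled on Kalman's decomposition of linear systems, and determine its sample complexity up to a constant in the exponent.

In the ordinary protocol, the resulting picture is as follows.

| Hidden directions, under random play | Episodes needed |
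|---|---|
| All observable | Polynomial (known) |
| All controllable | Polynomial (Theorem 1) |
| Each observable or controllable | Quasi-polynomial, exponent $\Theta(\log H)$ (Theorems 3, 4) |
| One is neither | Exponential (standard; Proposition 5) |

Algorithms for observable POMDPs typically play an optimistic policy first and random actions afterwards. Our first algorithm reverses this order. It starts the optimistic policy in mid-episode and hands it an imagined history, drawn from the optimistic model. Progress is measured in the space of $\alpha$-vectors instead of the space of beliefs.

Our results concern sample complexity. Like those of Guo et al., they do not give polynomial running time.

## 2 BACKGROUND AND RELATED WORK

General POMDPs need exponentially many episodes (Krishnamurthy et al., 2016). The spectral algorithms of Guo et al. (2016) and Azizzadenesheli et al. (2016) assume both reachability and full rank. Jin et al. (2020) removed reachability, and Liu et al. (2022) treated multi-step revealing POMDPs by optimistic maximum likelihood. Chen et al. (2022) and Liu et al. (2023) unified these classes as stable predictive state representations. Their bounds are polynomial only when a short list of action sequences, known in advance, reveals everything relevant about the state. Kwon et al. (2024) avoid this when the hidden variable is static, at a cost exponential in its number of values.

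Conditions on the past have been used together with observability. Wang et al. (2022) assume past and future sufficiency, and Chen et al. (2022) showed that the future condition suffices alone. Zhang and Jiang (2024) introduced belief coverage, together with outcome coverage, for off-policy evaluation. Our coefficient is a version of their belief coverage. To our knowledge, it was not known that the condition on the past suffices alone for learning.

Other work strengthens the agent's access. Every POMDP is learnable if hidden states are shown in hindsight (Lee et al., 2023), but extra observations of each state do not suffice (J. Guo et al., 2024). Resets to a covering distribution go back to Kakade and Langford (2002) and Bagnell et al. (2003). Krishnamurthy, Li and Sekhari (2025) combine such resets with rewinds in block MDPs.

We borrow several tools.

- The likelihood confidence sets follow Liu et al. (2022). Chen et al. (2024) restrict optimism to model–policy pairs satisfying a single-policy condition.
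- Checking a linear relation through its second moment is common in mixture learning (e.g. Li and Liu, 2022).
- Our second algorithm grows a table of prefixes and suffixes, as in automata learning (Angluin, 1987; Beimel et al., 2000), and uses barycentric spanners (Awerbuch and Kleinberg, 2008).
- Its halving argument resembles the analysis of tensor cross interpolation by Savostyanov (2014).

## 3 PROBLEM SETTING

A POMDP has $S$ hidden states, $A$ actions, $Z$ observations, horizon $H\ge2$ and initial belief $b$. At step $h$, action $a$ in state $s$ produces observation $z$ and next state $s'$ with probability $T_h(z,s'\mid s,a)$. We write
$$(B_{h,a,z}\alpha)(s)=\sum_{s'}T_h(z,s'\mid s,a)\,\alpha(s').$$
Rewards are part of the observations, and the return $R\in[0,1]$ is a known function of the actions and observations. Policies may be randomized and history-dependent. The expected return in model $\theta$ is $V_\theta(\pi)$, and $b_\tau$ is the belief after history $\tau$.

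**Probes and tests.** A *scored policy* on a block of consecutive steps is a policy $\pi$ with a score $g\in[-1,1]$. Both depend only on the actions and observations within the block. We identify it with the function $\tau\mapsto\pi(\tau)g(\tau)$, where $\pi(\tau)$ is the product of the action probabilities. A mixture of policies is a policy, so a linear combination of scored policies with coefficients of $\ell_1$ norm at most 1 is a scored policy. Adjacent blocks are concatenated by multiplying scores.

*Cut $h$* is the moment before step $h$, for $1\le h\le H+1$. A *probe* $u$ is a scored policy on the steps before the cut, and a *test* $\sigma$ is one on the remaining steps. Define
$$v_u(s)=\mathbb E[\text{score}\cdot\mathbf 1\{s_h=s\}],\qquad \alpha_\sigma(s)=\mathbb E[\text{score}\mid s_h=s],\qquad f(u,\sigma)=\langle v_u,\alpha_\sigma\rangle .$$
Thus $\|v_u\|_1\le1$ and $\|\alpha_\sigma\|_\infty\le1$, and $f$ is the expected product of the two scores.

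**Roll-ins.** For each $h\le H$ the learner has a procedure that leaves the environment at cut $h$ in a hidden state $s$ and shows a record $x$. Their joint law is $\mu_h$, and $b_x$ is the law of $s$ given $x$. For $h=1$ this is the ordinary start, with an empty record. We allow three kinds of roll-in.

- Play a known policy for $h-1$ steps and record the history.
- If the dynamics are time-homogeneous, play fewer steps and treat the current step as step $h$.
- Use a simulator that draws $(x,s)$ from a finite table, which may be unknown.

The first two use only the ordinary protocol. A model includes its roll-in laws. The learner knows a class $\Theta$ containing the true model $\theta^*$, whose members are specified by $D$ probabilities. In the ordinary protocol $D\le S+HS^2AZ$.

In the *rewind protocol*, the learner may follow one roll-in by two continuations. They start from the same hidden state and are independent given that state. We count this as one episode.

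**Definition 1 (coverage).** Without rewinds, let $\Sigma_h=\mathbb E_{x\sim\mu_h}[b_xb_x^\top]$. With rewinds, let $\Sigma_h=\operatorname{diag}(\mu_h(s))$. Put $\|\alpha\|_\Sigma=(\alpha^\top\Sigma\alpha)^{1/2}$ and $\|v\|_{\Sigma^{-1}}=\sup\{\langle v,\alpha\rangle:\|\alpha\|_\Sigma\le1\}$. The coverage coefficient of $\pi$ is
$$C_\theta(\pi)=\max_{h\le H}\ \mathbb E\,\|b_\tau\|^2_{\Sigma_h^{-1}},$$
where $\tau$ is the history of $\pi$ at cut $h$ and everything is computed in $\theta$.

If $\Sigma_h\succeq\beta I$, the term for cut $h$ is at most $1/\beta$. With rewinds it is at most $\sum_s \Pr^\pi(s_h=s)/\mu_h(s)$, a standard state coverage coefficient.

**Definition 2 (exposure).** A probe or test is *passive* if it plays uniformly random actions. Let
$$\operatorname{obs}(u)=\sup_{\sigma\text{ passive}}|f(u,\sigma)|,\qquad \operatorname{ctr}(\sigma)=\sup_{u\text{ passive}}|f(u,\sigma)|.$$
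For $\Lambda\ge1$, a POMDP is *$\Lambda$-exposed* if at every cut, for all probes and tests,
$$|f(u,\sigma)|\le\Lambda\big(\operatorname{obs}(u)+\operatorname{ctr}(\sigma)\big).\tag{1}$$

Whenever a probe affects a test, random play must either detect the probe or influence the test. The analogue for linear systems is that no part is both unobservable and uncontrollable (Kalman, 1963).

With only its first term, (1) is an observability condition. For example, suppose $z$ is emitted from the new state by a matrix $O$ with $\|Ov\|_1\ge\gamma\|v\|_1$. Then $\Lambda=A/\gamma$ works. With only its second term, (1) is a coverage condition. If uniform play gives $\Sigma_h\succeq\beta I$ for $2\le h\le H$, then $\operatorname{ctr}(\sigma)=\mathbb E|\langle b_x,\alpha_\sigma\rangle|\ge\beta\|\alpha_\sigma\|_\infty$, so $\Lambda=1/\beta$ works. Condition (1) is automatic at cuts 1 and $H+1$.

Here are some examples of coverage.

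**(a) The two-state lock.** The state is a uniform bit, and step 1 shows it without changing it. At each step $2,\dots,H-1$, a secret action keeps the bit, any other action redraws it, and the observation is a fair coin. Step $H$ shows the bit. The return is 1 if the first and last observations agree. This is exponentially hard, although $C\le2$ with rewinds.

Now add two actions that set the bit and forfeit the return. Uniform roll-ins then give $C\le A$ without rewinds. Bounds based on observability remain exponential, because only the secret sequence reveals the state at cut 2.

**(b) The class of Guo et al.** Suppose two uniform actions reach each state with probability at least $p$, and the observation matrices $O_a$ have least singular value at least $\gamma$. Use those two steps as the roll-in for every $h\ge3$. Conditioning only on $(a_2,z_2)$, with $s=s_3$, gives
$$\alpha^\top\Sigma_h\alpha\ \ge\ \sum_{a,z}\frac{\big(\sum_s\Pr(a,s)O_a(z\mid s)\alpha(s)\big)^2}{\Pr(a,z)}\ \ge\ A\gamma^2\sum_{a,s}\Pr(a,s)^2\alpha(s)^2\ \ge\ \gamma^2p^2\|\alpha\|_2^2 .$$
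One uniform action gives a term of at most $AS$ at cut 2. So every policy has $C\le\max\{AS,(\gamma p)^{-2}\}$, with no rank condition on transitions or rewards. With rewinds, $C\le\max\{AS,1/p\}$ with no rank condition at all.

**(c) Automata.** If the state is a function of the history, the two definitions of $\Sigma_h$ agree for roll-ins by a policy. State coverage then suffices without rewinds. Unlike the bound of Ronca and De Giacomo (2021), ours needs no distinguishability parameter.

**(d) Arbitrary POMDPs.** A simulator that can be set to a named state, but never shows one, gives $\Sigma_h=I/S$ and $C\le S$. Every POMDP also has ordinary roll-ins with $C\le S$ for all policies: maximize $\log\det\Sigma_h$ on the span of reachable beliefs, as in optimal design. By Theorem 1, finding such roll-ins is the only statistical obstacle to learning.

## 4 ALGORITHM

Both algorithms explore and then exploit. An *experiment* is a rule for playing one episode. Its outcome includes everything observed and the learner's own random choices. To *perform* it is to run it $n$ times. The data define a confidence set $\widehat\Theta$ (Section 4.2). Parameter values are given in Section 5.1.

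### 4.1 Phase 1

**Under coverage.** Suppose round $k$ has selected a model $\theta_k$ and a policy $\pi_k$. A history $\tau$ defines a test $\sigma_\tau$: act as $\pi_k$ would after $\tau$, and score the continuation $\omega$ by $R(\tau\omega)$. We use two distributions of tests at cut $h$.

- $\nu_{k,h}$: simulate $\pi_k$ in $\theta_k$ up to cut $h$. Replace the last observation, if there is one, by a uniform one. Return $\sigma_\tau$ for the resulting history $\tau$.
- $\bar\nu_{k,h}$, for $h\le H$: with probability $1/2$, draw from $\nu_{k,h}$. Otherwise draw $(a,z)$ uniformly and $\sigma\sim\nu_{k,h+1}$. Return the test $az\sigma$, which plays $a$, runs $\sigma$, and multiplies its score by $\mathbf 1\{z_h=z\}$.

Tests keep a label saying how they were drawn. In every model, $\alpha_{az\sigma}=B_{h,a,z}\alpha_\sigma$.

**Algorithm 1.** For $k=1,\dots,K$:

1. Among pairs with $\theta\in\widehat\Theta$ and $C_\theta(\pi)\le C$, choose $(\theta_k,\pi_k)$ with value within $\epsilon/4$ of the supremum.
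2. Run $\pi_k$ for $\lceil32\epsilon^{-2}\log(4K/\delta)\rceil$ episodes. If the mean return is at least $V_{\theta_k}(\pi_k)-5\epsilon/8$, return $\pi_k$.
3. For each $h\le H$, perform the following experiments.
   - *Without rewinds:* roll in to cut $h$ and run a test from $\bar\nu_{k,h}$.
   - *With rewinds:* for each $(j,j')$ with $\max(j,j')=k$, roll in to cut $h$ and run one test from $\bar\nu_{j,h}$ and one from $\bar\nu_{j',h}$.

Tests are drawn afresh in every episode, independently of the roll-in and of each other.

**Under exposure.** At each cut we keep a list of probes and a list of tests, initially empty. A probe or test is *known* if it is listed or passive.

For cuts $i\le j$, an *$[i,j]$-statistic* is the expected score of a concatenation of a known probe at $i$, any scored policy between the cuts, and a known test at $j$. Let $d_{ij}$ be the supremum of the difference in such a statistic between two members of $\widehat\Theta$. The interval has *height* $t=\lceil\log_2\max(1,j-i)\rceil$, and it is *bad* if $d_{ij}>\epsilon_t$.

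**Algorithm 2.** Repeat:

1. For each interval with $j-i\le1$, perform every experiment of the following form that has not yet been performed. Play the policy of a known probe at $i$, then a uniform action if $j>i$, then the policy of a known test at $j$.
2. If no interval is bad, return any $\hat\theta\in\widehat\Theta$.
3. Take a shortest bad interval $[i,j]$, and let $m=\lfloor(i+j)/2\rfloor$. Add the probe and test supplied by Lemma 4 to the lists at cut $m$.

### 4.2 Parameter Estimation

Let $N$ be $n$ times the bound on the number of experiments in Section 5.1. The algorithm halts if that bound would be exceeded. Put
$$L=D\log(9HDN^2)+\log(4/\delta)+1 .$$
The set $\widehat\Theta$ contains the models in $\Theta$ whose log-likelihood on the performed experiments is within $L$ of the supremum. Given an accuracy $\eta$, we take the least $n$ with $3L/n\le\eta^2$.

### 4.3 Phase 2

All remaining episodes use the policy returned by Algorithm 1, or an optimal policy of the model returned by Algorithm 2.

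## 5 THEORY

### 5.1 PAC Theorem Setup

Let $\epsilon,\delta\in(0,1)$ and $C\ge1$. The notation $\tilde O$ hides logarithmic factors in all parameters, including $1/\delta$.

For Algorithm 1, set
$$\kappa=\frac{\epsilon}{16Z\sqrt{CAH}},\qquad\lambda=\kappa^2,\qquad \eta=\begin{cases}\kappa/4&\text{without rewinds,}\\ \kappa^2/2&\text{with rewinds.}\end{cases}$$
Let $K=\tilde O(SH)$ be the least positive integer with $2^K>(1+K/\lambda)^{S(H+1)}$. There are at most $HK$ experiments without rewinds and $HK^2$ with them.

For Algorithm 2, restrict $\Theta$ to $\Lambda$-exposed models and set
$$\Gamma=112\Lambda SM,\qquad\epsilon_t=\epsilon\,\Gamma^{\,t-\lceil\log_2H\rceil},\qquad\eta=\frac{\epsilon_0}{4A},\qquad\lambda=\frac{\epsilon_0^2}{S}.$$
Here $M$ is the least positive integer for which these choices satisfy $2^M>(1+M/\lambda)^{2S}$. Thus $M=O(S\log H\log(2\Lambda SH/\epsilon))$. We allow $(2H+1)M^2$ experiments.

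### 5.2 PAC Theorems

**Theorem 1 (belief coverage).** *Let $\theta^*$ be any POMDP in which some policy has $C_{\theta^*}(\pi)\le C$. With probability at least $1-\delta$, Algorithm 1 without rewinds stops after*
$$\tilde O\!\left(\frac{C\,SAZ^2H^3D}{\epsilon^2}\right)$$
*episodes and returns $\hat\pi$ with $V_{\theta^*}(\hat\pi)\ge V_{\theta^*}(\pi)-\epsilon$ for every $\pi$ satisfying $C_{\theta^*}(\pi)\le C$.*

In particular, if one optimal policy is covered, every Phase 2 episode is $\epsilon$-optimal.

**Theorem 2 (state coverage and one rewind).** *The same guarantee holds in the rewind protocol, with $\Sigma_h=\operatorname{diag}(\mu_h(s))$, after $\tilde O(C^2S^2A^2Z^4H^5D/\epsilon^4)$ episodes.*

**Theorem 3 (exposure).** *Let $\theta^*$ be $\Lambda$-exposed. With probability at least $1-\delta$, Algorithm 2 stops after at most*
$$\frac{A^2D\log(2AD/\delta)}{\epsilon^2}\,\big(2\Lambda S\log(2H/\epsilon)\big)^{O(\log H)}$$
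*ordinary episodes. Under every policy, the laws of the actions and observations in $\hat\theta$ and $\theta^*$ are within $\epsilon$ in $\ell_1$ distance. Hence, for every return function, an optimal policy of $\hat\theta$ is $\epsilon$-optimal.*

**Theorem 4 (the exponent is necessary).** *Let $J\ge1$ and $p\ge4$ be integers. There is a family of $\Lambda$-exposed POMDPs with*
$$H=S=2^J+1,\qquad A=2^{J+1}+p^2,\qquad Z=2,\qquad\Lambda=3JpA,$$
*on which finding a $1/16$-optimal policy with probability $2/3$ requires $p^{2J}/H$ episodes.*

With $p=2^J$, all parameters are polynomial in $H$, and $H^{\Omega(\log H)}$ episodes are necessary.

**Proposition 5.** *Without rewinds, finding a $1/4$-optimal policy for the two-state lock with probability $2/3$ requires $A^{H-2}/3-1$ episodes.*

This is a standard lock argument. The hidden state of the lock is always uniform, so the rewind in Theorem 2 cannot be dropped.

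We now state the lemmas and derive the upper bounds. The appendix proves the lemmas and the lower bounds. Write $P_\theta^e$ for the law of the outcome of experiment $e$, and $d_H^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.

**Lemma 1.** *With probability at least $1-\delta/2$, throughout Phase 1, $\theta^*\in\widehat\Theta$ and every $\theta\in\widehat\Theta$ satisfies $\sum_e d_H^2(P^e_\theta,P^e_{\theta^*})\le\eta^2$. The sum is over the performed experiments.*

From now on we work on this event. Fix round $k$ of Algorithm 1. Primes denote quantities in $\theta_k$, and unprimed quantities belong to $\theta^*$. Define the measures $\nu_h=\sum_{j<k}\nu_{j,h}$ and $\bar\nu_h=\sum_{j<k}\bar\nu_{j,h}$.

The next lemma says that linear relations among true $\alpha$-vectors also hold in the candidate model, along its covered directions.

**Lemma 2.** *For a real function $w$ on tests at cut $h\le H$, put*
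$$\rho=\int w\,\alpha_\sigma\,d\bar\nu_h,\qquad\rho'=\int w\,\alpha'_\sigma\,d\bar\nu_h,\qquad\|w\|^2=\int w^2d\bar\nu_h.$$
*In either protocol, $\|\rho'\|_{\Sigma_h'}\le\|\rho\|_\infty+\kappa\|w\|$. For $h=1$, also $|\langle b',\rho'\rangle-\langle b,\rho\rangle|\le\kappa\|w\|$.*

It follows that a candidate can mispredict its policy's value only if that policy has new true $\alpha$-vectors. Define
$$G_h=\lambda I+\int\alpha_\sigma\alpha_\sigma^\top d\nu_h,\qquad \ell_h=\mathbb E_{\sigma\sim\nu_{k,h}}\|\alpha_\sigma\|_{G_h^{-1}}^2,\qquad\ell=\sum_{h=1}^{H+1}\ell_h .$$

**Lemma 3.** $|V_{\theta_k}(\pi_k)-V_{\theta^*}(\pi_k)|\le\frac\epsilon2\sqrt\ell$.

*Proof of Theorems 1 and 2.* By Hoeffding's inequality, with probability $1-\delta/2$ all estimates in step 2 are accurate to $\epsilon/8$. For each covered $\pi$, the pair $(\theta^*,\pi)$ is feasible in step 1. A returned policy therefore satisfies
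$$V_{\theta^*}(\pi_k)\ge V_{\theta_k}(\pi_k)-3\epsilon/4\ge V_{\theta^*}(\pi)-\epsilon .$$

By Lemma 3, a round with $\ell\le1$ returns. Suppose all $K$ rounds had $\ell>1$. Apply Lemma B.3 to the block diagonal matrices $\bigoplus_h\mathbb E_{\nu_{k,h}}[\alpha_\sigma\alpha_\sigma^\top]$. It gives $2^K\le(1+K/\lambda)^{S(H+1)}$, contrary to the choice of $K$.

Multiplying the number of experiments by $n=\tilde O(D/\eta^2)$ gives both bounds. The episodes in step 2 are of lower order. ∎

For Algorithm 2, we first reduce a disagreement about an adaptive policy to one about a single probe and a single test.

**Lemma 4.** *In step 3, $j-i\ge2$. Let $t$ be the height of $[i,j]$. From $\widehat\Theta$ one can construct a probe $u$ and a test $\sigma$ at cut $m$ such that:*

- *$u$ is a known probe at $i$ followed by a scored policy;*
- *$\sigma$ is a scored policy followed by a known test at $j$;*
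- *two members of $\widehat\Theta$ differ on $f(u,\sigma)$ by more than $\epsilon_t/(2S)$.*

At least one of the two is new in the true model. Using true vectors, let $G=\lambda I+\sum_r v_rv_r^\top$ and $F=\lambda I+\sum_q\alpha_q\alpha_q^\top$. The sums run over the probes and tests listed at cut $m$ before the addition.

**Lemma 5.** *If these lists have fewer than $M$ entries each, then $\|v_u\|_{G^{-1}}^2+\|\alpha_\sigma\|_{F^{-1}}^2>1$.*

*Proof of Theorem 3.* Suppose some cut received $M$ additions. Lemmas 5 and B.3, applied to the matrices $v_uv_u^\top\oplus\alpha_\sigma\alpha_\sigma^\top$, would give $2^M\le(1+M/\lambda)^{2S}$. This contradicts the choice of $M$. So the algorithm stops within its experiment budget, and substituting the parameters gives the episode bound.

At termination $[1,H+1]$ is not bad. Its statistics include the expectation of every score in $[-1,1]$ under every policy. This is the claimed $\ell_1$ bound. It makes every value accurate to $\epsilon/2$. ∎

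## 6 CONCLUSION

Observability is one of two dual routes to PAC learning in POMDPs. Coverage of beliefs is the other, and a single rewind reduces it to coverage of states. When different hidden directions rely on different routes, learning remains possible, and its cost is quasi-polynomial.

Two questions remain open. We do not know whether the dependence $\epsilon^{-4}$ in Theorem 2 is necessary. It would also be useful to find subclasses in which our searches over models can be carried out efficiently.

## A Appendix Overview

Appendix B collects standard facts. Appendix C proves Lemmas 1–5. Appendix D proves the lower bounds.

## B Helper Lemmas

**Lemma B.1.** *If $|g|\le1$, then $|\mathbb E_Pg-\mathbb E_Qg|\le2d_H(P,Q)$. For laws of a pair $(x,y)$,*
$$\mathbb E_{x\sim Q}\,d_H^2\big(P(\cdot\mid x),Q(\cdot\mid x)\big)\le4d_H^2(P,Q),$$
*however $P(\cdot\mid x)$ is defined where $P(x)=0$. If the marginals of $x$ agree, the left side equals $d_H^2(P,Q)$.*

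*Proof.* The first claim is Cauchy–Schwarz. The left side of the second is $d_H^2(P_1,Q)$ for $P_1(x,y)=Q(x)P(y\mid x)$. The distance $d_H(P_1,P)$ equals the distance between the marginals, which is at most $d_H(P,Q)$. Apply the triangle inequality. ∎

**Lemma B.2.** *Let $G=\lambda I+\int yy^\top d\nu(y)$ and $c(y)=y^\top G^{-1}y_0$. Then*
$$\int c^2d\nu\le\|y_0\|^2_{G^{-1}},\qquad\Big\|y_0-\int c(y)\,y\,d\nu\Big\|_2\le\sqrt\lambda\,\|y_0\|_{G^{-1}} .$$

*Proof.* The first integral is $y_0^\top G^{-1}(G-\lambda I)G^{-1}y_0$. The residual is $\lambda G^{-1}y_0$, and $\lambda G^{-2}\preceq G^{-1}$. ∎

**Lemma B.3.** *Let $X_1,\dots,X_K$ be positive semidefinite $d\times d$ matrices of trace at most $d$, and let $G_k=\lambda I+\sum_{j<k}X_j$. If $\operatorname{tr}(G_k^{-1}X_k)>1$ for all $k$, then $2^K\le(1+K/\lambda)^d$.*

*Proof.* We have $\det G_{k+1}\ge(1+\operatorname{tr}(G_k^{-1}X_k))\det G_k$. Also $\det G_1=\lambda^d$, and the AM–GM inequality gives $\det G_{K+1}\le(\lambda+K)^d$. ∎

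## C Main Lemmas

### C.1 Proof of Lemma 1

Round each of the $D$ parameters of $\theta$ strictly up to the next multiple of $\xi=1/(8HDN^2)$. There are at most $(9HDN^2)^D$ rounded parameter vectors. Substituting them for the parameters gives measures $\bar P^e\ge P_\theta^e$.

An episode makes at most $4H$ draws from the model's tables. Hence $\bar P^e$ has mass at most $(1+D\xi)^{4H}\le1+N^{-2}$.

Let run $i$ use experiment $e_i$ and have outcome $o_i$. Put
$$r_i=\frac{\bar P^{e_i}(o_i)}{P_{\theta^*}^{e_i}(o_i)},\qquad m_i=\sum_o\sqrt{\bar P^{e_i}(o)P^{e_i}_{\theta^*}(o)} .$$
Both $\prod_i r_i/(1+N^{-2})$ and $\prod_i\sqrt{r_i}/m_i$ are nonnegative supermartingales starting at 1. By Ville's inequality and a union bound, with probability $1-\delta/2$ both stay below $e^{L-1}$ for every rounded vector.

Let $\mathcal L(\theta)$ be the log-likelihood of $\theta$ minus that of $\theta^*$, so $\mathcal L(\theta)\le\sum_i\log r_i$. The first bound gives $\mathcal L(\theta)\le L$ for all $\theta$. Thus $\theta^*\in\widehat\Theta$.

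From $\sqrt{\bar P}\le\sqrt{P_\theta}+\sqrt{\bar P-P_\theta}$ and Cauchy–Schwarz,
$$m_i\le1-\tfrac12d_H^2(P^{e_i}_\theta,P^{e_i}_{\theta^*})+1/N.$$
The second bound therefore gives $\frac12\mathcal L(\theta)\le L-\frac12\sum_id_H^2(P^{e_i}_\theta,P^{e_i}_{\theta^*})$.

Members of $\widehat\Theta$ have $\mathcal L(\theta)\ge-L$, so their sum is at most $3L$. Each performed experiment appears $n$ times, and $3L/n\le\eta^2$. ∎

### C.2 Proof of Lemma 2

*Without rewinds.* Let $\Delta(x,\sigma)=\langle b'_x,\alpha'_\sigma\rangle-\langle b_x,\alpha_\sigma\rangle$, choosing $b_x$ arbitrarily for records that are impossible in $\theta^*$. This is the difference in expected score given $(x,\sigma)$. Lemmas 1 and B.1 give
$$\mathbb E_{x\sim\mu_h'}\int\Delta^2d\bar\nu_h\le16\eta^2=\kappa^2.$$
For each $x$,
$$|\langle b'_x,\rho'\rangle|=\Big|\langle b_x,\rho\rangle+\int w\Delta\,d\bar\nu_h\Big|\le\|\rho\|_\infty+\|w\|\Big(\int\Delta^2d\bar\nu_h\Big)^{1/2}.$$
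Taking the $L^2(\mu_h')$ norm proves the claim.

*With rewinds.* Given the two tests, the expected product of their scores is $\alpha_{\sigma_1}^\top\Sigma_h\alpha_{\sigma_2}$. Let $\Delta(\sigma_1,\sigma_2)$ be its value in $\theta_k$ minus its value in $\theta^*$. Every pair $j,j'<k$ has been performed, and the tests have the same law in both models. So $\iint\Delta^2d\bar\nu_hd\bar\nu_h\le4\eta^2$, and
$$\|\rho'\|^2_{\Sigma'_h}-\|\rho\|^2_{\Sigma_h}=\iint w(\sigma_1)w(\sigma_2)\Delta\,d\bar\nu_hd\bar\nu_h\le2\eta\|w\|^2=\kappa^2\|w\|^2 .$$
Now use $\|\rho\|_{\Sigma_h}\le\|\rho\|_\infty$.

*Cut 1.* The record is empty. With rewinds, use only the first continuation in the experiments with $j=j'$. In both protocols,
$$\int\big(\langle b',\alpha'_\sigma\rangle-\langle b,\alpha_\sigma\rangle\big)^2d\bar\nu_1\le4\eta^2\le\kappa^2.$$
Cauchy–Schwarz finishes the proof. ∎

### C.3 Proof of Lemma 3

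Write $\pi=\pi_k$ and $\alpha_\tau=\alpha_{\sigma_\tau}$. Let $\mathbb E'$ denote expectation over histories of $\pi$ in $\theta_k$.

**Interpolation.** For $\tau$ at cut $h$, put $q_\tau=\|\alpha_\tau\|_{G_h^{-1}}$ and $c_\tau(\sigma)=\alpha_\sigma^\top G_h^{-1}\alpha_\tau$. Use these true coefficients in both models:
$$\tilde\alpha_\tau=\int c_\tau\,\alpha_\sigma\,d\nu_h,\qquad\tilde\alpha'_\tau=\int c_\tau\,\alpha'_\sigma\,d\nu_h .$$
Lemma B.2 gives
$$\int c_\tau^2d\nu_h\le q_\tau^2,\qquad\|\tilde\alpha_\tau-\alpha_\tau\|_\infty\le\kappa q_\tau.\tag{2}$$
Since $\nu_{k,h}$ makes the last observation uniform,
$$\mathbb E'q_\tau^2\le Z\ell_h,\qquad\mathbb E'\sum_{a,z}\pi(a\mid\tau)\,q^2_{\tau az}=Z\ell_{h+1},\tag{3}$$
the second for $h\le H$. Define $U_h=\mathbb E'\langle b'_\tau,\tilde\alpha'_\tau\rangle$, with $\tau$ at cut $h$. These numbers pass from the true value to the candidate's value.

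**Endpoints.** Tests at cut $H+1$ are constants, so $\tilde\alpha'_\tau=\tilde\alpha_\tau$ and $\alpha_\tau=R(\tau)\mathbf 1$ there. By (2) and (3),
$$|U_{H+1}-V_{\theta_k}(\pi)|\le\kappa\sqrt{Z\ell_{H+1}}.$$

At cut 1, apply Lemma 2 with $w=2c_\emptyset$ on tests drawn directly from $\nu_1$, and $w=0$ on the others. Here $\|w\|\le\sqrt2q_\emptyset$. Together with (2), this gives
$$|U_1-V_{\theta^*}(\pi)|\le3\kappa\sqrt{\ell_1}.$$

**One step.** By Bayes' rule, $U_{h+1}-U_h=\mathbb E'\langle b'_\tau,\rho'_\tau\rangle$, where
$$\rho'_\tau=\sum_{a,z}\pi(a\mid\tau)B'_{h,a,z}\tilde\alpha'_{\tau az}-\tilde\alpha'_\tau .$$
Define $\rho_\tau$ by the same formula without primes. This pair has the form required in Lemma 2, with
$$w(\sigma)=-2c_\tau(\sigma),\qquad w(az\sigma)=2AZ\,\pi(a\mid\tau)\,c_{\tau az}(\sigma)$$
on the two kinds of test. By (2),
$$\|w\|^2\le W_\tau^2:=2q_\tau^2+2AZ\sum_{a,z}\pi(a\mid\tau)q_{\tau az}^2 .$$

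The true vectors satisfy $\alpha_\tau=\sum_{a,z}\pi(a\mid\tau)B_{h,a,z}\alpha_{\tau az}$. Subtract this identity in the formula for $\rho_\tau$. The matrices $B_{h,a,z}$ are nonnegative and their sum over $z$ is stochastic, so (2) gives
$$\|\rho_\tau\|_\infty\le\kappa\Big(q_\tau+\sum_a\pi(a\mid\tau)\max_zq_{\tau az}\Big)\le\kappa W_\tau .$$
Lemma 2 now yields $\|\rho'_\tau\|_{\Sigma'_h}\le2\kappa W_\tau$.

The algorithm enforces $C_{\theta_k}(\pi)\le C$. By Cauchy–Schwarz and (3),
$$|U_{h+1}-U_h|\le\mathbb E'\big[\|b'_\tau\|_{(\Sigma'_h)^{-1}}\|\rho'_\tau\|_{\Sigma'_h}\big]\le2\kappa Z\sqrt{2CA(\ell_h+\ell_{h+1})}.$$
The sum over $h$ is at most $4\kappa Z\sqrt{CAH\ell}$. Adding the endpoint errors gives at most $8\kappa Z\sqrt{CAH\ell}=\frac\epsilon2\sqrt\ell$. ∎

### C.4 Proof of Lemma 4

If $j-i\le1$, an $[i,j]$-statistic is the expectation of a function bounded by $A$ in a performed experiment. Lemmas 1 and B.1 give $d_{ij}\le4A\eta=\epsilon_0$. So a bad interval has $j-i\ge2$.

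Choose $\theta_1,\theta_2\in\widehat\Theta$ and a statistic on which they differ by more than $\epsilon_t$. Let it consist of a known probe $r$, a scored policy $(\pi,g)$ and a known test $q$. For a history $\tau$ between cuts $i$ and $m$, make the following definitions.

- The probe $u_\tau$ runs $r$, then runs $\pi$ up to cut $m$ with the indicator of $\tau$ as its score.
- The test $\sigma_\tau$ continues $\pi$ after $\tau$ with score $g(\tau\,\cdot)$, then runs $q$.
- The vector $y_\tau\in\mathbb R^{2S}$ consists of $v_{u_\tau}$ in each of the two models.

In either model, the statistic equals $\sum_\tau f(u_\tau,\sigma_\tau)$.

Consider the compact set $Y=\{\sum_\tau\phi(\tau)y_\tau:\|\phi\|_\infty\le1\}$. Choose a basis $y^1,\dots,y^d\in Y$ of its span with maximal absolute determinant, where $d\le2S$. By Cramer's rule, every element of $Y$ has coordinates in $[-1,1]$.

Write $y_\tau=\sum_lc_l(\tau)y^l$. Taking $\phi=\operatorname{sign}c_l$ shows that $\sum_\tau|c_l(\tau)|\le1$. Hence $\sigma^l=\sum_\tau c_l(\tau)\sigma_\tau$ is a test of the required form. Each $y^l$ comes from a probe $u^l=\sum_\tau\phi_l(\tau)u_\tau$ of the required form.

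By bilinearity, the statistic equals $\sum_{l\le d}f(u^l,\sigma^l)$ in both models. So the models differ on one term by more than $\epsilon_t/(2S)$. ∎

### C.5 Proof of Lemma 5

Suppose the sum is at most 1. Put $E=\epsilon_{t-1}$ and $W=1+\sqrt M$.

By Lemma B.2, there are combinations $\tilde u$ of listed probes and $\tilde\sigma$ of listed tests, each with coefficients of $\ell_1$ norm at most $\sqrt M$, such that $\bar u=u-\tilde u$ and $\bar\sigma=\sigma-\tilde\sigma$ satisfy
$$\|v_{\bar u}\|_2\le\sqrt\lambda,\qquad\|\alpha_{\bar\sigma}\|_2\le\sqrt\lambda$$
in the true model. Since $\sqrt{\lambda S}=\epsilon_0\le E$, every probe $r$ and test $q$ satisfy
$$|f_{\theta^*}(\bar u,q)|,\quad|f_{\theta^*}(r,\bar\sigma)|,\quad|f_{\theta^*}(\bar u,\bar\sigma)|\ \le\ E.\tag{4}$$

Fix $\theta\in\widehat\Theta$, and let $\Delta=f_\theta-f_{\theta^*}$. The intervals $[i,m]$, $[m,j]$ and $[m,m]$ are not bad, and their heights are at most $t-1$. So for all known $r$ and $q$ at cut $m$, each of $|\Delta(u,q)|$, $|\Delta(r,\sigma)|$ and $|\Delta(r,q)|$ is at most $E$. Therefore
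$$|\Delta(\bar u,q)|\le WE,\qquad|\Delta(r,\bar\sigma)|\le WE.\tag{5}$$

Passive probes and tests are known. By (4) and (5), both $\operatorname{obs}(\bar u)$ and $\operatorname{ctr}(\bar\sigma)$ are at most $(W+1)E$ in $\theta$. Apply (1) in $\theta$ to the probe $\bar u/W$ and the test $\bar\sigma/W$:
$$|f_\theta(\bar u,\bar\sigma)|\le2\Lambda W(W+1)E .$$

Finally, $\Delta(u,\sigma)=\Delta(\tilde u,\sigma)+\Delta(\bar u,\tilde\sigma)+\Delta(\bar u,\bar\sigma)$. Thus
$$|\Delta(u,\sigma)|\le\big(W+W^2+2\Lambda W(W+1)+1\big)E\le7\Lambda W^2E\le28\Lambda ME .$$
Any two members of $\widehat\Theta$ therefore differ on $f(u,\sigma)$ by at most $56\Lambda ME=\epsilon_t/(2S)$. This contradicts Lemma 4. ∎

## D Lower Bounds

### D.1 Proof of Theorem 4

We build a lock with nested leaks. Each leak exposes a signal that is $p$ times stronger and travels about twice as far. The leaks short enough to find by guessing are very weak.

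**Construction.** In this section let $n=2^J$. Consider the binary tree of dyadic intervals of $\{0,\dots,n-1\}$. An interval $I$ has depth $d(I)$ and, unless it is a leaf, children $I_L$ and $I_R$. Define vectors in $\mathbb R^n$ by
$$y_{\{l\}}=p^{-J}e_l,\qquad y_I=y_{I_L}+p\,y_{I_R}.$$
For $l\in I$, the entry $y_I(l)$ is $p^{-J+k}$, where $k$ is the number of ones in the binary expansion of $l-\min I$. Hence
$$\|y_I\|_\infty=y_I(\max I)=p^{-d(I)},\qquad y_I(l)\le p^{-J+l-\min I}.\tag{6}$$

The states are the root, the $n-1$ right children, and a blank state $\varnothing$, which is the initial state. Number the steps $0,\dots,n$. A model is specified by a secret $c\in\{1,\dots,p^2\}^{n-1}$. There are three kinds of action at step $t$.

- **write$(I)$**, for a non-blank state $I$. It is permitted if $I$ is the root and $t=0$, or if $t$ lies in the left sibling of $I$. It sets the state to $I$ if permitted, and to $\varnothing$ otherwise.
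- **wait$(a)$**, for $1\le a\le p^2$. It keeps the state if $1\le t<n$ and $a=c_t$. Otherwise it sets the state to $\varnothing$.
- **read$(l)$**, for $0\le l<n$. If $l<t$ and the state is an interval $I$, the observation $z\in\{\pm1\}$ has mean $y_I(l)/2$. The state always becomes $\varnothing$.

All other observations are fair coins. The return is 1 if step $n$ is read$(n-1)$ and shows $+1$, and is 0 otherwise.

**Exposure.** Fix the cut after step $m$, where $0\le m<n$, together with a probe $u$ and a test $\sigma$. Write $u_I=v_u(I)$, with $u_I=0$ for left children. Let $y=\sum_Iu_Iy_I$, and note that $\sum_I|u_I|\le1$.

Compare runs of $\sigma$ from $I$ and from $\varnothing$. They look the same until the first action that is not a correct wait, and their states agree afterwards. They can differ only in the bias of the observation at that action, if it is a read. Therefore
$$\alpha_\sigma(I)=\alpha_\sigma(\varnothing)+\tfrac12\langle y_I,g\rangle$$
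for a vector $g$ that does not depend on $I$. Its entry $g_l$ is bounded in absolute value by the probability that this action is read$(l)$, so $\|g\|_1\le1$. The constant test shows $|\sum_sv_u(s)|\le\operatorname{obs}(u)$. Thus
$$|f(u,\sigma)|\le\operatorname{obs}(u)+\tfrac12|\langle y,g\rangle|.\tag{7}$$

Let $\mathcal R$ be the set of right children whose left sibling contains $m$. These at most $J$ intervals partition $\{m+1,\dots,n-1\}$. Passive play gives two bounds:
$$|y(l)|\le\omega:=2A\operatorname{obs}(u)\quad(l\le m),\qquad|\langle y_I,g\rangle|\le2A\operatorname{ctr}(\sigma)\quad(I\in\mathcal R).\tag{8}$$
For the first, score the next observation when the next action is read$(l)$. For the second, score $+1$ when action $m$ is write$(I)$ and $-1$ when it is read$(0)$.

Define $x_{\rm root}=u_{\rm root}$, $x_{I_L}=x_I$ and $x_{I_R}=px_I+u_{I_R}$. By induction down the tree, the restriction of $y$ to $I$ is
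$$y|_I=x_Iy_I+\sum_{I'\subsetneq I}u_{I'}y_{I'}.\tag{9}$$

We claim that every interval $I$ containing $m$ satisfies
$$|x_I|\le2+p^{d(I)+1}\omega.\tag{10}$$
This holds at the root and passes from a parent to its left child. Suppose $I$ is a right child with left sibling $I^-$. Then $\max I^-<m$. Evaluate (9) for $I^-$ at $\max I^-$. By (6) and (8),
$$|x_{I^-}|\,p^{-d(I)}\le\omega+p^{-d(I)-1}.$$
Since $x_I=px_{I^-}+u_I$, this proves (10).

Now let $I\in\mathcal R$. No proper subinterval of $I$ could have been written yet, so $y|_I=x_Iy_I$. Its parent contains $m$, so (10) gives $|x_I|\le3p+p^{d(I)+1}\omega$. We also have $|\langle y_I,g\rangle|\le\min\{2A\operatorname{ctr}(\sigma),\,p^{-d(I)}\}$. Therefore
$$|\langle y|_I,g\rangle|\le6pA\operatorname{ctr}(\sigma)+p\omega .$$
The coordinates $l\le m$ contribute at most $\omega$ to $|\langle y,g\rangle|$. Substituting in (7),
$$|f(u,\sigma)|\le(1+A+JpA)\operatorname{obs}(u)+3JpA\operatorname{ctr}(\sigma).$$
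So the model is $3JpA$-exposed.

**A good policy identifies the secret.** Writing the root, waiting correctly and reading the last coordinate has value $3/4$. If the first $n$ actions differ from this sequence, the state at step $n$ is not the root. The conditional value is then at most $1/2+1/(4p)\le9/16$.

A $1/16$-optimal policy must therefore play those first $n$ actions with probability at least $2/3$. Observations along them are fair coins in every model. Hence no policy is $1/16$-optimal for two secrets.

**Information.** Let $P_c$ be the law of an $N$-episode interaction under secret $c$. Let $P_0$ be its law when all observations are fair coins. A read with mean $y_I(l)/2$ contributes
$$-\tfrac12\log\big(1-y_I(l)^2/4\big)\le y_I(l)^2/4$$
to the chain rule for $\mathrm{KL}(P_0\|P_c)$.

Fix a sequence of actions and one read$(l)$ in it. It can be biased only if the last earlier action other than a wait was a permitted write$(I)$ with $l\in I$, and all waits since were correct. That write occurs at or before step $\min I$, and the read occurs after step $l$. So at least $l-\min I$ waits must be correct.

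For uniform $c$, this has probability at most $p^{-2(l-\min I)}$. By (6), the read contributes at most $p^{-2J}/4$ on average over $c$. Under $P_0$ the actions do not depend on $c$, so
$$\mathbb E_c\,\mathrm{KL}(P_0\|P_c)\le NHp^{-2J}/4.$$

By Pinsker's and Jensen's inequalities, the average success probability is at most
$$p^{-2(n-1)}+\sqrt{NHp^{-2J}/8}.$$
This is below $2/3$ when $N<p^{2J}/H$. ∎

### D.2 Proof of Proposition 5

Draw the secret uniformly. Run the learner for $N$ episodes, and run its output policy for one more. A $1/4$-optimal policy plays the entire secret with probability at least $1/2$. So the secret is played in some episode with probability at least $1/3$.

Until that first happens, the interaction can be coupled to one in which all observations are fair coins. In that interaction, each episode matches the secret with probability $A^{2-H}$. Thus $(N+1)A^{2-H}\ge1/3$. ∎
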